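# Approximate Majorization and Fair Online Routing with Adjustable Bandwidths

Claude

*Autonomous unpublished manuscript*

## Abstract

Goel, Meyerson, and Plotkin showed that online load balancing can be made *globally fair* up to a logarithmic factor: for every $k$, the $k$ poorest jobs receive nearly as much bandwidth as the $k$ poorest jobs of any other allocation. We determine the corresponding factor for online routing. In our model each request is bound to a single route on arrival and never leaves, while bandwidths may be readjusted. For networks with $m$ links of arbitrary capacities, the optimal factor is $\Theta(\log^2 m)$, with no dependence on the number of requests.

If capacities are equal and routes have at most $d$ links, the optimal factor is $\Theta(\log m+\log^2 d)$. Routes of up to $2^{\sqrt{\log m}}$ links therefore cost asymptotically no more than single machines. The upper bounds are deterministic. The lower bounds apply to randomized algorithms and use directed networks.

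Our algorithm combines max-min fair sharing with a cap on each request. If caps are disallowed, the optimal factor for equal capacities and $3\le d\le\sqrt m$ rises to $\Theta(d\log m)$.

## 1 Introduction

**Fair Routing** A network that admits connections one at a time must choose each route without knowing the future. It must also divide every link among the connections that cross it. Maximizing throughput can starve long connections, and protecting the poorest connection can waste most of the network.

Goel, Meyerson, and Plotkin [12], building on Kleinberg, Rabani, and Tardos [13], used majorization to reconcile these goals. An allocation is *globally $\alpha$-fair* if, for every $k$, its $k$ poorest requests together receive at least $1/\alpha$ of what the $k$ poorest receive in any other allocation. The cases $k=1$ and $k=n$ are the minimum bandwidth and the throughput. They proved that greedy assignment of $n$ unit jobs to $m$ machines, each job restricted to a given subset, is globally $O(\log n)$-fair. They asked whether the dependence on $n$ could be removed, and Buchbinder and Naor [6] obtained the tight bound $O(\log m)$.

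Load balancing is routing with routes of one link. For longer routes the picture has been much less complete. Polynomial lower bounds apply if the algorithm has no control over bandwidth [11]. With such control, the best guarantee known to us is roughly $\log m\cdot\log U$, where $U$ is a congestion parameter that grows with the number of requests [7]. This leaves the question of [12] open for networks: is there a polylogarithmic guarantee that depends on the network alone, and what is the best one?

We answer this question when routes are irrevocable but bandwidths can change as requests arrive, as they do in [12]. Let the network have $m$ links, and let every route have at most $d$ of them. We give a deterministic algorithm that is globally $O(\log m+\log^2 d)$-fair for equal capacities and $O(\log m\log 2d)$-fair for arbitrary capacities. We prove a lower bound of $\Omega(\log m+\log^2 d)$ for unit capacities. It holds even for randomized algorithms that choose bandwidths after seeing the whole input, and for $d\ge3$ it holds in directed acyclic graphs. Thus the factor is determined as a function of $m$ and $d$ for equal capacities, and as a function of $m$ for arbitrary capacities.

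We also measure the value of bandwidth control. Suppose that capacities are equal, $3\le d\le\sqrt m$, and bandwidths are set by plain max-min sharing. Then the optimal factor is $\Theta(d\log m)$. So the contrast between load balancing and routing noted in [12] is governed by route length.

The algorithm offers each request a decreasing sequence of rates. Each rate has two systems of link prices. The first has congestion $O(\log d)$ and accepts almost as many requests as an offline solution could. Global fairness may not tolerate even one missing request, so a second system, of congestion $O(\log m)$, makes up the difference. A quota keeps its total volume small. Finally, caps ensure that, for equal capacities, only $O(\log d)$ rates compete seriously for a link. As a result $\log m$ is paid once, and $\log d$ is paid $O(\log d)$ times.

**Related work:** Fair online routing was introduced in [11] and improved in [7]. Those algorithms commit to a bandwidth or a weight on arrival and satisfy the stronger *coordinate-wise* measure, for which they also have lower bounds that grow with $U$. We do not improve their results in that setting. Offline, [7] gives tight logarithmic bounds on global fairness in routing; see also [8, 10, 14]. Banerjee, Deo-Campo Vuong, and Kleinberg [5] recently proved that water-filling is minimax optimal in the majorization order for online allocation under polymatroid constraints. The bandwidth constraints of a network with fixed routes need not form a polymatroid.

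Several of our tools are borrowed. Exponential link prices come from [2, 3]. Keeping a copy of the network for each rate follows [7, 11], and the dual analysis and the grouping of capacities by powers of $m$ follow the approach of [7]. Our lower bounds use the halving adversary of Azar, Naor, and Rom [4], conflicts between nested scales as in offline lower bounds [7, 14], and a labeling device from the hardness of directed congestion minimization [1, 9]. The new ingredients are the quota linking two price systems, the rule for the caps, and a construction in which the online and offline losses multiply.

## 2 Measuring Fairness by Thresholds

All vectors are non-negative, and logarithms are to base 2 unless indicated. For an $n$-dimensional vector $x$, let $x_{(k)}$ be its $k$-th smallest component and let $P_k(x)=x_{(1)}+\dots+x_{(k)}$. We write $x(U)=\sum_{j\in U}x_j$. Note that $P_{|U|}(x)\le x(U)$.

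**Definition 2.1** ([12]) *The vector $x$ is $\alpha$-supermajorized by $y$, written $x\prec^\alpha y$, if $\alpha P_k(x)\ge P_k(y)$ for all $k$. A feasible vector $x$ is globally $\alpha$-fair if $x\prec^\alpha y$ for every feasible $y$. We call the least such $\alpha$ the fairness ratio of $x$.*

If $x\prec^\alpha y$, then $\Phi(\alpha x)\ge\Phi(y)$ for every nondecreasing, symmetric, concave function $\Phi$ [15]. One globally fair allocation therefore approximates all such objectives at once.

It will be easier to count the requests that reach a given bandwidth than to work with prefix sums.

**Definition 2.2** *For $b>0$, let $f_x(b)=\sum_j\min\{1,x_j/b\}$.*

The function $f_x$ is nonincreasing, and $f_{\alpha x}(b)=f_x(b/\alpha)$.

**Lemma 2.1** *If $f_x(b/\alpha)\ge f_y(b)$ whenever $0<b\le\max_j y_j$, then $x\prec^\alpha y$.*

**Proof:** For every vector $z$ and every $b>0$,
$$P_k(z)\ \ge\ \sum_j\min\{z_j,b\}-(n-k)b\ =\ b\,(f_z(b)-n+k),$$
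with equality if $b=z_{(k)}$. Fix $k$. If $y_{(k)}=0$, then $P_k(y)=0$. Otherwise take $b=y_{(k)}$, which gives $P_k(y)=b(f_y(b)-n+k)\le b(f_{\alpha x}(b)-n+k)\le\alpha P_k(x)$. ■

### 2.1 Fairness in Online Routing

There are $m\ge2$ links, and link $e$ has capacity $c_e>0$. A *route* is a nonempty set of at most $d$ links, where $d\le m$. Request $j$ arrives with a nonempty family $F_j$ of permitted routes. Typically $F_j$ consists of the paths between two nodes of a graph, but our upper bounds allow any family. Unit capacities and $d=1$ give the load balancing problem of [12].

**Definition 2.3** *A feasible solution assigns to each request $j$ a route $Q_j\in F_j$ and a bandwidth $y_j\ge0$, such that $\sum_{j:\,e\in Q_j}y_j\le c_e$ for every link $e$.*

An online algorithm knows the network and $d$. It fixes the route of each request on arrival and maintains a feasible bandwidth vector $x$. We compare $x$ with all feasible solutions for the requests seen so far, including those that use other routes.

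Bandwidths must be adjustable if the guarantee is to be independent of $n$. On a single unit link with irrevocable bandwidths, the $j$-th request needs at least $1/(\alpha j)$, which forces $\alpha\ge\ln n$.

**Definition 2.4** *In max-min sharing with caps, all bandwidths rise from zero at the same speed. A request is frozen when it reaches its cap or when a link of its route becomes full. Plain max-min sharing is the case of infinite caps.*

A request that is frozen below its cap has a *bottleneck*: a full link of its route on which no request has a larger bandwidth.

## 3 The Algorithm and its Fairness Properties

Scale the capacities so that the smallest is 1. Let $\rho$ be the largest capacity, and let $C=\sum_e c_e\le m\rho$. Set
$$\varepsilon=\frac1{48d},\qquad \gamma_1=1+\log(1+96d^2),\qquad \gamma_2=2+\log C,\qquad W=\lceil\log_{9/8}48d\rceil,$$
$$\Lambda=4\gamma_2+2(2W+3+\log\rho)\gamma_1 .$$

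A *level* is a number $\sigma=2^i$ with $i\in\mathbb Z$. A route is *$\sigma$-wide* if all its links have capacity at least $\sigma$. Each request will be accepted at one level, as either *primary* or *secondary*. Let $A_\sigma$ and $B_\sigma$ be the current numbers of primary and secondary requests of level $\sigma$. Let $A_{\sigma,e}$ and $B_{\sigma,e}$ count those among them that use link $e$. Level $\sigma$ keeps two prices for each link:
$$p_e=\frac{\varepsilon}{2d}\left(\Big(1+\frac{\sigma}{c_e}\Big)^{A_{\sigma,e}}-1\right),\qquad q_e=\frac1{2C}\Big(1+\frac{\sigma}{c_e}\Big)^{B_{\sigma,e}} .$$
The price of a route is the sum of the prices of its links.

**Choosing routes.** A new request $j$ is offered to the levels in decreasing order until one accepts it. Level $\sigma$ acts as follows.

1. If $F_j$ has no $\sigma$-wide route, pass $j$ to the next level.
2. Otherwise, find a $\sigma$-wide route $Q\in F_j$ minimizing $p(Q)$. If $p(Q)<1$, accept $j$ on $Q$ as primary.
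3. Otherwise, if $B_\sigma+1>\varepsilon A_\sigma$, pass $j$. We say that $j$ is passed *by quota*.
4. Otherwise, find a $\sigma$-wide route $Q\in F_j$ minimizing $q(Q)$. If $q(Q)<1$, accept $j$ on $Q$ as secondary. If not, pass $j$.

Levels above $\rho$ pass every request and can be skipped. An unused level $\sigma\le1$ accepts any request, so the search ends. Let $\pi_j<1$ denote the price at which $j$ was accepted. Step 3 guarantees that $B_\sigma\le\varepsilon A_\sigma$ at all times.

**Choosing bandwidths.** The *volume* of level $\sigma$ is $V_\sigma=\sigma A_\sigma$. After each arrival, go through the levels in increasing order and select some of them. The *reserve* $R(\sigma)$ is the total volume of the selected levels strictly below $\sigma$. Level $\sigma$ is *selected* if
$$\sigma\ge1\qquad\text{or}\qquad V_\sigma>R(\sigma)/8 .$$
The lowest level in use has positive volume and zero reserve, so it is selected. Let $u_j$ be the highest selected level that does not exceed the level of $j$. The vector $x$ is obtained by max-min sharing with caps $u_j/\Lambda$.

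The algorithm runs in polynomial time whenever cheapest $\sigma$-wide routes can be found in polynomial time. This includes paths in a graph, with or without a limit on their length.

### 3.1 Counting the accepted requests

We first bound what any feasible solution can achieve in terms of the numbers of accepted requests.

**Lemma 3.1** *The following hold at every level $\sigma$ and at all times.*

1. *$\sigma A_{\sigma,e}\le\gamma_1c_e$ and $\sigma B_{\sigma,e}\le\gamma_2c_e$ for every link $e$.*
2. *$\sum_e c_ep_e\le\sigma\sum_j(\pi_j+\varepsilon/2)$, where $j$ ranges over the primary requests of the level.*
3. *$\sum_e c_eq_e=\frac12+\sigma\sum_j\pi_j$, where $j$ ranges over the secondary requests of the level.*

**Proof:** Only links with $\sigma/c_e\le1$ are used, and $1+t\ge2^t$ for $t\in[0,1]$. Just before a primary request is placed on $e$ we have $p_e<1$, and hence $\sigma A_{\sigma,e}/c_e<\log(1+96d^2)$. The request raises this quantity by at most 1. The same argument, starting from $q_e<1$, gives the bound for secondary requests.

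A primary request raises $c_ep_e$ by $\sigma(p_e+\varepsilon/2d)$ on each of at most $d$ links. A secondary request raises $c_eq_e$ by $\sigma q_e$ on each of its links. The two sums start at $0$ and $1/2$ respectively. ■

For the rest of this subsection, fix a feasible solution with routes $Q_j$ and bandwidths $y_j$. For any non-negative link prices $p$, feasibility gives
$$\sum_j y_j\,p(Q_j)\le\sum_e c_ep_e. \tag{1}$$

**Lemma 3.2** *Let $\sigma$ be a level and let $b\ge4\sigma$. Let $J$ consist of the requests accepted at level $\sigma$, together with the requests $j$ passed by level $\sigma$ for which $Q_j$ is $\sigma$-wide. Then*
$$\sum_{j\in J}\min\{y_j,b\}\le b\,(A_\sigma+B_\sigma).$$

**Proof:** Write $z_j=\min\{y_j,b\}$, $A=A_\sigma$ and $B=B_\sigma$. Suppose $j\in J$ is primary at level $\sigma$, and $p$ is taken at any time after its arrival. We claim that
$$z_j\le y_j\,p(Q_j)+b-(b-\sigma)\pi_j. \tag{2}$$
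If $Q_j$ is $\sigma$-wide, then $\pi_j\le p(Q_j)$, because $j$ took a cheapest route and prices only rise. In that case (2) follows from $z_j\le\pi_jy_j+(1-\pi_j)b$. If $Q_j$ is not $\sigma$-wide, then $z_j<\sigma\le b-(b-\sigma)\pi_j$. The same inequality holds for secondary requests, with $q$ in place of $p$.

Consider the last request that level $\sigma$ passed by quota. Call a member of $J$ *early* if it arrived no later than that request, and *late* otherwise. If no request was passed by quota, all members are late. Let $A'$ and $B'$ be the numbers of early requests accepted at level $\sigma$ as primary and as secondary.

*Early requests.* We show that
$$\sum_{j\text{ early}}z_j\le bA'+2\sigma B'. \tag{3}$$
We may assume that some request was passed by quota. Take the prices $p$ at the last such moment, and let $\Pi'$ be the sum of $\pi_j$ over the $A'$ early primary requests. The passed request had a $\sigma$-wide route of price at least 1, so $\sum_e c_ep_e\ge\sigma$. Lemma 3.1 then gives $1\le\Pi'+\varepsilon A'/2$. Combining this with the quota condition $\varepsilon A'<B'+1$ yields
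$$\varepsilon A'/2<B'+\Pi'.$$

Now let $j$ be any other early request. If $Q_j$ is $\sigma$-wide, then $j$ failed Step 2, so $p(Q_j)\ge1$ and $z_j\le y_jp(Q_j)$. Otherwise $j$ is one of the $B'$ secondary requests, and $z_j<\sigma$. By (1), (2) and Lemma 3.1,
$$\sum_{j\text{ early}}z_j\le\sigma(\Pi'+\varepsilon A'/2)+bA'-(b-\sigma)\Pi'+\sigma B'\le bA'+2\sigma B'-(b-3\sigma)\Pi'.$$
This proves (3).

*Late requests.* We show that
$$\sum_{j\text{ late}}z_j\le b(A-A')+b(B-B')+2\sigma B'. \tag{4}$$
This is immediate if level $\sigma$ accepted every late request. Otherwise take the final prices $q$, and let $Z=\sum_e c_eq_e$. A late request $j$ that was passed must have been passed in Step 4, so $q(Q_j)\ge1$. Hence $z_j\le y_jq(Q_j)$, and also $Z\ge1$, since all capacities are at least 1.

Let $\Pi''$ be the sum of $\pi_j$ over the $B-B'$ late secondary requests. Lemma 3.1 gives $Z\le2(Z-\frac12)\le2\sigma(B'+\Pi'')$. Bound each late primary request by $b$, and apply (1) and (2) to the others:
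$$\sum_{j\text{ late}}z_j\le b(A-A')+Z+b(B-B')-(b-\sigma)\Pi''.$$
Since $b\ge3\sigma$, this implies (4).

Adding (3) and (4), and using $b\ge4\sigma$, completes the proof. ■

Let $N_\tau$ be the number of requests whose level is at least $\tau$.

**Lemma 3.3** *For every level $\tau$ and every $b\ge4\tau$,*
$$f_y(b)\le N_\tau+\frac4b\sum_{1\le\sigma<\tau}V_\sigma .$$

**Proof:** Each request of level above $\tau$ contributes at most 1 to $f_y(b)$. The set $J$ of Lemma 3.2 for level $\tau$ contributes at most $A_\tau+B_\tau$. Together these contribute at most $N_\tau$.

Every remaining request $j$ has level below $\tau$, and $Q_j$ is not $\tau$-wide. Let $\sigma_j$ be the highest level for which $Q_j$ is wide. Then $1\le\sigma_j<\tau$ and $y_j<2\sigma_j$. There are two cases.

If the level of $j$ is at least $\sigma_j$, then $y_j$ is less than twice that level. Such requests have total bandwidth at most $2(1+\varepsilon)\sum_{1\le\sigma<\tau}V_\sigma$.

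Otherwise $j$ failed Step 2 at level $\sigma_j$, so $p(Q_j)\ge1$ for the final prices of that level. By (1) and Lemma 3.1, the requests of this kind with $\sigma_j=\sigma$ have total bandwidth at most $(1+\varepsilon/2)V_\sigma$.

The lemma follows because $2(1+\varepsilon)+1+\varepsilon/2\le4$. ■

### 3.2 Global $O(\log m+\log^2 d)$-fairness

We would like each of the $N_\tau$ requests of level at least $\tau$ to receive $\tau/\Lambda$. Some will not, either because of their caps or because poorer requests fill their links. We show that the reserve pays for both losses.

Fix a level $\tau$. Write $R=R(\tau)$ and $v_j=\min\{u_j,\tau\}$.

**Lemma 3.4** $\ \sum_j v_j\ge\tau N_\tau+R-(1+\varepsilon)R/4$.

**Proof:** The primary requests of the selected levels below $\tau$ contribute exactly $R$. A request of level $\sigma\ge\tau$ contributes $\tau$, unless no level in $[\tau,\sigma]$ is selected. In that case $R(\sigma)=R$ and $V_\sigma\le R/8$, so level $\sigma$ holds at most $(1+\varepsilon)R/(8\sigma)$ requests. Each of them falls short by at most $\tau$. Summing over $\sigma=\tau,2\tau,4\tau,\dots$ bounds the shortfall by $(1+\varepsilon)R/4$. ■

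Among the selected levels below $\min\{\tau,1\}$, call the $W$ highest *near* and the others *far*. If there are fewer than $W$, all are near. A request is *light* if it is secondary with $u_j<\tau$, or primary with $u_j$ a far level. All other requests are *heavy*.

**Lemma 3.5** *The light requests have total $v$-value at most $R/(8d)$. The heavy requests that use any one link $e$ have total $v$-value at most $\Lambda c_e/2$.*

**Proof:** Let $\sigma$ be a selected level. We first show that at most $3A_\sigma$ primary requests have $u_j=\sigma$. If $\sigma\ge1$, only requests of level $\sigma$ qualify. If $\sigma<1$, so do those of the unselected levels $\sigma'$ between $\sigma$ and the next selected level. For such $\sigma'$ we have $R(\sigma')=R(\sigma)+V_\sigma<9V_\sigma$. Hence $V_{\sigma'}\le\frac98V_\sigma$, that is, $A_{\sigma'}\le\frac98(\sigma/\sigma')A_\sigma$. The total is at most $(1+\frac98)A_\sigma\le3A_\sigma$.

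By the quota, at most $3\varepsilon A_\sigma$ secondary requests have $u_j=\sigma$. So the light secondary requests contribute at most $3\varepsilon R$.

The reserve grows by a factor of at least $9/8$ at every selected level below 1. The far levels therefore have total volume at most $(8/9)^WR\le\varepsilon R$, and the light primary requests contribute at most $3\varepsilon R$. The first statement follows, as $6\varepsilon R=R/(8d)$.

The heavy requests on $e$ are of three kinds, and Lemma 3.1 bounds each.

- Requests with $u_j\ge\tau$ have levels $\sigma\ge\tau$. They contribute at most $\sum_{\sigma\ge\tau}(\tau/\sigma)(\gamma_1+\gamma_2)c_e=2(\gamma_1+\gamma_2)c_e$.
- Primary requests with $1\le u_j<\tau$ have level $u_j\le\rho$. They contribute at most $(1+\log\rho)\gamma_1c_e$.
- For each near level $\sigma$, the primary requests with $u_j=\sigma$ contribute at most $\sum_{\sigma'\ge\sigma}(\sigma/\sigma')\gamma_1c_e=2\gamma_1c_e$. There are at most $W$ near levels.

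These bounds add up to $\Lambda c_e/2$. ■

**Lemma 3.6** $\ f_x(\tau/\Lambda)\ge N_\tau+R/(3\tau)$.

**Proof:** Call link $e$ *crowded* if the requests on it have total $v$-value at least $\Lambda c_e$. Suppose $\Lambda x_j<v_j$. Then $j$ was frozen below its cap, so it has a bottleneck $e$. Every request $i$ on $e$ satisfies $\Lambda x_i\le\min\{u_i,\Lambda x_j\}\le v_i$. Since $e$ is full, it is crowded. Thus every request that avoids the crowded links has $\Lambda x_j\ge v_j$.

By Lemma 3.5, the heavy requests on a crowded link have no more $v$-value than the light requests on it. Each light request uses at most $d$ links. The requests that meet a crowded link therefore have total $v$-value at most $(d+1)R/(8d)\le R/4$. With Lemma 3.4,
$$\tau f_x(\tau/\Lambda)=\sum_j\min\{\Lambda x_j,\tau\}\ge\tau N_\tau+R-\frac{(1+\varepsilon)R}4-\frac R4\ge\tau N_\tau+\frac R3.\qquad■$$

**Theorem 3.7** *Suppose the capacities differ by a factor of at most $\rho$. After every arrival, the algorithm is globally $\alpha$-fair with*
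$$\alpha=24\Lambda=O\big(\log m+\log(2d)\log(2d\rho)\big).$$
*In particular, for equal capacities it is globally $O(\log m+\log^2 d)$-fair.*

**Proof:** Let $y$ be feasible and let $b>0$. Choose the level $\tau$ with $12\tau\le b<24\tau$. All levels $\sigma\ge1$ are selected, so $\sum_{1\le\sigma<\tau}V_\sigma\le R(\tau)$. Lemmas 3.3 and 3.6 give
$$f_y(b)\le N_\tau+\frac{R(\tau)}{3\tau}\le f_x(\tau/\Lambda)\le f_x(b/\alpha). \tag{5}$$
Now apply Lemma 2.1. ■

#### 3.2.1 Arbitrary capacities

A reduction removes the dependence on $\rho$.

**Theorem 3.8** *For arbitrary capacities there is a deterministic online algorithm that is globally $O(\log m\log 2d)$-fair, and hence globally $O(\log^2m)$-fair.*

**Proof:** The *width* of a route is its smallest capacity. Put a request in class $i\in\mathbb Z$ if its widest route has width in $[m^i,m^{i+1})$. Form the network $G_i$ by deleting the links with $c_e<m^{i-1}$ and giving every other link capacity $\min\{c_e,m^{i+2}\}$. The capacities of $G_i$ differ by a factor of at most $m^3$. Run the algorithm separately on each class $i$, using its routes that survive in $G_i$, and divide all bandwidths by 5.

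The result is feasible. Indeed, suppose $m^h\le c_e<m^{h+1}$. Link $e$ appears in $G_i$ only for $i\le h+1$, and its capacities there sum to at most $3c_e+\sum_{i\le h-2}m^{i+2}\le5c_e$.

Next restrict a feasible solution $y$ to class $i$. Each of its routes contains a link of capacity below $m^{i+1}$, so its total bandwidth is at most $m^{i+2}$. The requests that avoid deleted links therefore fit in $G_i$. The others have total bandwidth at most $m\cdot m^{i-1}=m^i$. Move them to their widest routes, whose links have capacity at least $m^i$ in $G_i$. This shows that $y/2$, restricted to class $i$, is feasible in $G_i$.

Inequality (5) holds in every class with a common $\alpha=O(\log m\log2d)$. Apply it to $y/2$ at threshold $b/2$, and sum over the classes. This gives $f_y(b)\le f_x(b/(10\alpha))$ for every $b>0$, and Lemma 2.1 applies. ■

### 3.3 Global $O(d\log m)$-fairness without caps

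**Theorem 3.9** *For equal capacities, the routes of the algorithm with plain max-min sharing are globally $O(d\log m)$-fair.*

**Proof:** All capacities are 1, so Lemma 2.1 requires only thresholds $b\le1$. Choose the level $\tau$ with $4\tau\le b<8\tau$. Lemma 3.3 gives $f_y(b)\le N_\tau$ for every feasible $y$.

Let $\gamma=2(\gamma_1+\gamma_2)=O(\log m)$. By Lemma 3.1, a link carries at most $\gamma/\tau$ requests of level at least $\tau$. Put $\theta=\tau/(\gamma d)$ and $U=\{j:x_j<\theta\}$. The bottleneck of a member of $U$ is full and is used only by members of $U$. So there are at most $d\,x(U)$ such bottlenecks, and every member of $U$ crosses one. Therefore
$$N_\tau\le(n-|U|)+\frac{\gamma}{\tau}\,d\,x(U)=f_x(\theta)\le f_x\Big(\frac b{8\gamma d}\Big).\qquad■$$

### 3.4 Lower bounds

The networks in this subsection are directed acyclic graphs with unit capacities. A request may use any path from its source to its sink, and all such paths have at most $d$ links. We give random inputs on which every deterministic algorithm has a large expected fairness ratio. By averaging, every randomized algorithm has at least that expected ratio on some fixed input.

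**Theorem 3.10** *For $3\le d\le m$, every online algorithm has expected fairness ratio $\Omega(\log m)$ on some input. If it must use plain max-min sharing and $3\le d\le\sqrt m$, the bound becomes $\Omega(d\log m)$.*

**Proof:** Take integers $g,T\ge1$. For each stage $i\le g$ and each string $s\in\{0,1\}^T$, create a link $e_{i,s}$. Join its head to a sink for stage $i$ and, if $i<g$, to the tail of $e_{i+1,s}$. For each binary string $w$ of length less than $T$, create a source $(i,w)$. Join it to the tail of $e_{i,s}$ for every $s$ extending $w$. There are at most $g(T+3)2^T$ links.

Choose $s^*\in\{0,1\}^T$ uniformly. In round $t=1,\dots,T$, let $w$ be the first $t-1$ bits of $s^*$. For every $i$, issue $2^{T-t}$ *short* requests from source $(i,w)$ to the sink of stage $i$. Their paths have three links. Each is routed through $e_{i,s^*}$ with probability $2^{-(T-t+1)}$. So the number $H$ of short requests on the links $e_{1,s^*},\dots,e_{g,s^*}$ has expectation $gT/2$.

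Offline, the requests of round $t$ can be matched to the strings that first differ from $s^*$ in position $t$. Every short request then receives bandwidth 1, and the links $e_{i,s^*}$ stay empty. For $g=1$, comparing minimum bandwidths shows that the ratio is at least $H$. Taking $T=\Theta(\log m)$ proves the first statement, which is the argument of [4, 12].

For the second statement, take $g=\lceil d/2\rceil$. Since $d\le\sqrt m$, we can still take $T=\Theta(\log m)$. Let $n_0$ be the number of short requests. Append $gn_0$ *long* requests from the tail of $e_{1,s^*}$ to the head of $e_{g,s^*}$. Their only path has $2g-1\le d$ links.

Plain max-min sharing gives every request at least $1/((g+1)n_0)$. The long requests therefore take at least $g/(g+1)$ of each link $e_{i,s^*}$, and the $H$ short requests on those links receive less than 1 in total. The long requests receive at most 1 in total. Hence $P_k(x)\le2$ for $k=gn_0+H$. Offline, the long requests can share their empty path equally, giving $P_k(y)=1+H$. The expected ratio is at least $gT/4=\Omega(d\log m)$. ■

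For the $\log^2d$ term we run $T$ rounds of halving at $T$ scales at once. At each scale, half of the requests end up on one hidden set of links, in expectation. Fairness then forces every scale to claim a share of those same links.

**The network.** Fix $T\ge1$ and put $K=32^T$. A *cell* is a pair $(s,z)$ with $s\in\{0,1\}^T$ and $z\in\{1,\dots,16\}^T$. Number the cells $1,\dots,K$. For nonempty strings $w$ and $v$ of length at most $T$ over the two alphabets, the *rectangle* $[w,v]$ is the set of cells $(s,z)$ in which $s$ extends $w$ and $z$ extends $v$. There are fewer than $4K$ rectangles. Number them consecutively from 1, and give rectangle $r$ the *direction* $\delta_r=(r,r^2)$.

We want each request to choose between two rectangles. To prevent paths from switching between rectangles, we use labels from $\mathbb Z_M^2$, where $M=16K^3+1$.

For every cell $a$ and label $\ell$, create a *shared link* $(a,\ell)$ with its own endpoints. For every triple $(w,v,\ell)$ with $0\le|w|<T$ and $1\le|v|\le T$, create a source and a sink. Join them by two *canonical paths*, one for each rectangle $r\in\{[w0,v],[w1,v]\}$. The path for $r$ visits the shared links $(a,\ell+a\delta_r)$ for $a\in r$, in increasing order of $a$. Its consecutive pieces are joined by new *private links*.

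If $a\in r$, then each shared link $(a,\ell')$ lies on exactly one canonical path of rectangle $r$. The graph is acyclic, and it has at most $M^2(K+4K(K+1))\le K^{11}$ links.

**Lemma 3.11** *The only paths from the source of $(w,v,\ell)$ to its sink are its two canonical paths.*

**Proof:** Take any such path. Its last link belongs to one of the two canonical paths, say the one for rectangle $r$, and leaves a shared link $(a,\ell+a\delta_r)$. Regard the source as having cell number 0 and label $\ell$.

Suppose the $h$-th private link of the path was built for rectangle $r_h$. Each private link before the last raises the cell number by some $a_h\ge1$ and adds $a_h\delta_{r_h}$ to the label. Summing over these links,
$$\sum_h a_h=a\qquad\text{and}\qquad\sum_h a_h\delta_{r_h}\equiv a\delta_r\pmod M.$$
All coordinates in the congruence lie between 0 and $16K^3<M$, so it is an equality of integer vectors. It follows that
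$$\sum_h a_h(r_h-r)^2=ar^2-2r\cdot ar+ar^2=0.$$
Hence $r_h=r$ for every $h$. The path starts on its canonical path for $r$, and it cannot leave it, because distinct canonical paths of one rectangle have no shared link in common. ■

**Theorem 3.12** *For $3\le d\le m$, every online algorithm has expected fairness ratio $\Omega(\log m+\log^2d)$ on some input. This holds even if it chooses the bandwidths after the last request has arrived.*

**Proof:** By Theorem 3.10 it suffices to prove the bound $\Omega(\log^2d)$ for large $d$. Take $T=\lfloor(\log d)/55\rfloor$, so that the whole network has at most $K^{11}\le d\le m$ links.

Choose $s^*\in\{0,1\}^T$ uniformly. In round $t=1,\dots,T$, let $w$ be the first $t-1$ bits of $s^*$. For every $i\in\{1,\dots,T\}$, every $v$ of length $i$, and every label $\ell$, issue $2^{T-i}$ requests for the triple $(w,v,\ell)$. We say that these requests have *scale* $i$. Over all rounds, scale $i$ has
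$$n_i=TM^2\,16^i\,2^{T-i}$$
requests. Since $n_{i+1}=8n_i$, the scales below $i$ together have at most $n_i/7$ requests.

Call a request of round $t$ *unlucky* if the algorithm routes it on the rectangle $[ws^*_t,v]$. The bit $s_t^*$ is independent of the first $t$ rounds. Therefore the set $U_i$ of unlucky requests of scale $i$ has expected size $n_i/2$.

There are $16^TM^2$ shared links whose cell has first component $s^*$, and each member of $U_i$ uses $16^{T-i}$ of them. Adding the capacity constraints of these links gives
$$\sum_{i=1}^T16^{-i}\,x(U_i)\le M^2. \tag{6}$$

Offline, route every request of round $t$ on its rectangle that disagrees with $s^*$ in position $t$. A cell $(s,z)$ is then used only in the round in which $s$ first differs from $s^*$, and by one rectangle of each scale. So every link carries at most $2^{T-i'}$ requests of scale $i'$.

For each $i$, let $y^i$ give bandwidth $2^{i-T-1}$ to all requests of scale at least $i$, and nothing to the rest. This is feasible, since $2^{i-T-1}\sum_{i'\ge i}2^{T-i'}\le1$. If $x$ is globally $\alpha$-fair, then
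$$\alpha\,x(U_i)\ \ge\ \alpha P_{|U_i|}(x)\ \ge\ P_{|U_i|}(y^i)\ \ge\ 2^{i-T-1}\Big(|U_i|-\frac{n_i}7\Big).$$
Multiply by $16^{-i}$, sum over $i$, and use (6). Taking expectations,
$$\mathbf E[\alpha]\ \ge\ \frac1{M^2}\sum_{i=1}^T16^{-i}\,2^{i-T-1}\cdot\frac{5n_i}{14}\ =\ \frac{5T^2}{28}\ =\ \Omega(\log^2d).\qquad■$$

For $d\le2$ and general route families, the bound $\Omega(\log m)$ already holds for load balancing [4, 12]. Thus Theorem 3.7 is tight for equal capacities and every $d$. Taking $d=m$ shows that the bound $O(\log^2m)$ of Theorem 3.8 is tight, and Theorem 3.10 shows that Theorem 3.9 is tight for $3\le d\le\sqrt m$.

## 4 An Open Problem

For arbitrary capacities, the bounds $\Omega(\log m+\log^2d)$ and $O(\log m\log2d)$ agree when $d$ is constant and when $d=m^{\Omega(1)}$. We do not know the optimal factor for intermediate route lengths, and in particular whether unequal capacities make the problem harder.
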